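# UNILATERAL DESCENT METHOD USING MONOTONE W-DISTANCES. EMERGENCE AND FAILURE OF HABITS IN POTENTIAL GAMES WITH SHARED LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal Gauss-Seidel method when the players are coupled by linear constraints or by kinks along polyhedra. For a convex piecewise linear-quadratic potential, and for a larger convex class containing logistic losses, we prove that every bounded sequence converges. The length of each of its arcs is at most a constant times the distance between the endpoints. The order of play and the step sizes are arbitrary. The costs of moving may be any w-distances for which a partial move is cheaper than the whole move, "partial" being defined by a fixed finite family of linear forms. We also show that the Kurdyka-Łojasiewicz property does not suffice here. With two players, Euclidean costs and a polytope in $\mathbb R^5$, the method diverges from almost every starting point for a nonconvex quadratic potential. It diverges from an open set for a quartic potential which is convex on the polytope. On a polyhedron, with Euclidean costs and bounded step sizes, convergence of bounded sequences is restored for generic $C^2$ potentials.

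**Keywords.** Descent methods; Gauss-Seidel method; w-distance; Potential games; Kurdyka-Łojasiewicz inequality; Habits.

## 1. INTRODUCTION

In the variational rationality approach, an agent changes his behavior when the advantage of doing so outweighs his resistance to change. A habit emerges when the succession of these worthwhile moves converges; see [11, 15]. This paper asks whether habits emerge in a group whose members move one at a time and restrict each other's choices, for instance through a common budget.

Attouch, Bolte and Svaiter [2] proved that bounded descent sequences of a Kurdyka-Łojasiewicz (KL) function converge under conditions of sufficient descent, relative error and continuity. Soubeyran and Souza [15] replaced the norm in these conditions by a w-distance. The relative error condition bounds a subgradient with respect to *all* the variables. For alternating play, it is verified in [1, 2] by assuming that the nonsmooth part of the potential is separable among the players. It fails under a shared constraint, since every player may then be blocked at a point which is not critical.

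For nonseparable problems, the classical results concern cluster points. See Tseng [16] for block minimization, Facchinei, Piccialli and Sciandrone [4] for generalized potential games, and Nie, Tang and Xu [12] for polynomial games. Convergence of the whole sequence is known in special situations:

- Luo and Tseng [8] treat objectives $g(Ax)+\langle c,x\rangle$ on a box, with $g$ locally strongly convex and an almost cyclic or greedy order.
- Güntürk and Thao [5] prove finite length for unrestricted products of relaxed projections onto finitely many subspaces, under a regularity condition which is automatic in finite dimension.
- Voráček and Werner [18] treat a particular coordinate update for convex piecewise affine functions.

For best responses in continuous time, see [19]. In the negative direction, there are cycling examples of Powell [13] and of Bolte and Pauwels [3], but they have no proximal term.

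We obtain three results.

1. For convex piecewise linear-quadratic potentials, and more generally for the admissible potentials of Definition 2.3, bounded sequences have finite length (Theorem 3.1). No separability, rule on the order of play, or bound on the step sizes is needed. The costs must be monotone in the sense of Definition 2.2, but need not be comparable to a norm.
2. For strictly convex or generic smooth potentials on a polyhedron, bounded sequences with square summable steps converge (Theorem 3.2).
3. The alternating proximal algorithm of [1] may diverge on a polytope, both for a nonconvex quadratic potential and for a convex quartic one (Theorem 4.1). Hence the KL convergence theorem does not extend to shared linear constraints.

The first proof uses two known ideas. One is the reduction to finitely many elementary directions, due to Rockafellar [14] and used for block descent by Tseng and Yun [17]. The other is an induction on the directions of small slope, in the spirit of Meshulam [9] and of [5]. The new ingredient is a gap function, built from piecewise linear first integrals, which carries the induction across the kinks.

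Section 2 collects the definitions. Section 3 presents the method and the convergence theorems. Section 4 applies them to habits in games and gives the counterexamples.

## 2. PRELIMINARIES

**Definition 2.1** ([7]). A *w-distance* on $\mathbb R^n$ is a map $p:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ with three properties. It satisfies the triangle inequality. It is lower semicontinuous in its second variable. For each $\varepsilon>0$ there is $\eta>0$ such that $p(x,y)<\eta$ and $p(x,z)<\eta$ imply $\|y-z\|<\varepsilon$.

Throughout, $B$ is a fixed matrix with $n$ columns whose rows include those of the identity. We put
$$[x,y]_B=\{z:\ (Bz)_j \text{ lies between } (Bx)_j \text{ and } (By)_j \text{ for all } j\}.$$
This polytope is the set of partial moves from $x$ towards $y$. When $B$ is the identity, it is the box with opposite corners $x$ and $y$.

**Definition 2.2.** A w-distance $p$ is *$B$-monotone* if $p(x,z)<p(x,y)$ for all $x,y$ and all $z\in[x,y]_B\setminus\{y\}$.

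**Example 2.1.** Let $E\ge0$ be any function and let $c_j^\pm>0$. The w-distances
$$\sum_j\big(c_j^+(y_j-x_j)_++c_j^-(x_j-y_j)_+\big),\qquad E(x)+\sum_j|y_j-x_j|^{1/2},\qquad \sum_j|y_j^3-x_j^3|$$
are $B$-monotone for every $B$. The last two are not comparable to the norm.

**Example 2.2.** Fix $0<\alpha\le\beta$. There is one matrix $B$ such that $p(x,y)=N(y-x)$ is $B$-monotone for every convex positively homogeneous $N$ with $\alpha\|\cdot\|\le N\le\beta\|\cdot\|$.

Indeed, by compactness we can choose $B$ so that any two unit vectors at distance at least $\alpha/\beta$ receive strictly opposite signs from some row. Let $z\in[x,y]_B\setminus\{x,y\}$. The unit vectors $e$ and $e'$ of $z-x$ and $y-z$ then satisfy $\|e-e'\|<\alpha/\beta$. For $\zeta\in\partial N(z-x)$ we have $\langle\zeta,e\rangle\ge\alpha$ and $\|\zeta\|\le\beta$. Thus $\langle\zeta,e'\rangle>0$, and $N(y-x)>N(z-x)$. The case $z=x\neq y$ is immediate.

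**Definition 2.3.** A proper convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *admissible* if $\operatorname{dom}f$ is a finite union of polyhedra $P$, called *pieces*, on each of which $f$ coincides with a function
$$f_P(x)=g_P(A_Px)+\langle c_P,x\rangle .$$
Here $A_P$ is any matrix and $g_P$ is finite and differentiable. On every ball, $g_P$ is required to be strongly convex with Lipschitz gradient.

Such an $f$ has a polyhedral domain and is Lipschitz on the bounded subsets of that domain. Its minimizers need not be isolated.

**Example 2.3.** Every convex piecewise linear-quadratic function is admissible. To see this, compose the quadratic on each piece with the projection onto the affine hull of that piece. The result has the form $\|Ax\|^2+\langle c,x\rangle+\text{const}$. Logistic losses $\sum_i\log(1+e^{\langle a_i,x\rangle})$ are also admissible. So is every proper finite sum of admissible functions. One may therefore add linear constraints, total variation terms or maxima of finitely many affine functions.

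We use Hoffman's bound [6]: the distance from $x$ to a nonempty polyhedron $\{z:Az\le b\}$ is at most $C\|(Ax-b)_+\|$, where $C$ depends only on $A$. In particular, the distance to a nonempty intersection of given polyhedra is at most a constant times the sum of the distances to them.

**Lemma 2.1.** *Given $B$ and finitely many polyhedra $P$, there is a finite set $\mathcal D$ of unit vectors such that every tangent cone to every set $P\cap[x,y]_B$ is generated by a subset of $\mathcal D$.*

*Proof.* Such a cone is defined by homogeneous inequalities. Their normals are taken among those of $P$, the rows of $B$ and the negatives of these rows. Hence there are finitely many such cones, and each is finitely generated. $\square$

## 3. UNILATERAL DESCENT METHOD USING MONOTONE W-DISTANCES

**(Descent method)** We consider sequences $\{x^k\}\subset\operatorname{dom}f$ which satisfy one condition.

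**(M)** (No partial move is as good) For each $k$,
$$f(x^{k+1})<f(z)\qquad\text{for all } z\in[x^k,x^{k+1}]_B\setminus\{x^{k+1}\}.$$

**Example 3.1** (Proximal Gauss-Seidel method). Take any sets $I_k\subset\{1,\dots,n\}$, any numbers $\lambda_k>0$ and any $B$-monotone w-distances $p_k$. Suppose that
$$x^{k+1}\in\operatorname{argmin}\big\{f(y)+\lambda_k\,p_k^2(x^k,y):\ y_j=x^k_j\ \text{ for } j\notin I_k\big\}.\tag{3.1}$$
Every $z\in[x^k,x^{k+1}]_B\setminus\{x^{k+1}\}$ agrees with $x^k$ outside $I_k$ and has a strictly smaller cost than $x^{k+1}$. Hence (M) holds. It also holds for exact block minimization, if the minimizer nearest to $x^k$ is selected.

**Remark 3.1.** Some restriction on the costs is necessary. Let $f=\|\cdot\|^2$ on $\mathbb R^2$. If $\langle y,x-y\rangle>0$, there is a positive definite $Q$ with $Q(x-y)=y$. Then $y$ is the proximal point of $x$ for the norm defined by $Q$. With unrestricted varying norms, the iterates can therefore follow the points with polar coordinates $(1+1/k,\log k)$ for large $k$.

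**Theorem 3.1.** *Let $f$ be admissible and let $K\subset\operatorname{dom}f$ be bounded. There is a constant $C$, depending only on $f$, $B$ and $K$, such that every sequence in $K$ satisfying* (M) *obeys*
$$\sum_{j=k}^{l-1}\|x^{j+1}-x^j\|\le C\,\|x^l-x^k\|\qquad\text{for all }k<l.\tag{3.2}$$
*In particular, every bounded sequence satisfying* (M) *has finite length and converges.*

We deduce the theorem from a statement about paths. Fix an admissible $f$ and a finite set $\mathcal D$ of unit vectors. A *marked path* is an oriented polygonal path in $\operatorname{dom}f$ with finitely many segments, each marked *descending* or *free*. A descending segment must have its direction in $\mathcal D$, and $f$ must be strictly decreasing along it. Free segments are unrestricted. For a marked path we write:

- $T$ for its length;
- $J$ for the total length of its free segments;
- $D$ for the total decrease of $f$ over its descending segments;
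- $\delta$ for the distance between its endpoints.

Below, $C$ and $c$ denote positive constants which do not depend on the path.

**Proposition 3.1.** *For every compact $K\subset\operatorname{dom}f$ there is $C$ such that $T\le C(J+\delta)$ for all marked paths in $K$.*

We first work near one point of $\operatorname{dom}f$, which we translate to $0$. In a small ball about $0$, only the pieces containing $0$ appear. They coincide there with polyhedral cones, which we denote by the same letters.

A *pattern* $(\mathcal Q,\mathcal N)$ consists of a nonempty set $\mathcal Q$ of these cones and a set $\mathcal N$ of pairs $(P,d)\in\mathcal Q\times\mathcal D$ satisfying $\langle\nabla f_P(0),d\rangle=0$. A segment has *type* $(P,d)$ if it lies in $P$ and has direction $d$. To a pattern we attach the locally Lipschitz function
$$r(x)=\sum_{P\in\mathcal Q}\operatorname{dist}(x,P)+\sum_{(P,d)\in\mathcal N}|\langle\nabla f_P(x),d\rangle| .\tag{3.3}$$

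**Lemma 3.1** (Gap function). *For every pattern there are a ball $U$ about $0$ and a function $G$ on $U\cap\bigcup_{P\in\mathcal Q}P$, Lipschitz on each $U\cap P$, such that:*

(i) *$f-G$ is constant on every segment whose type is in $\mathcal N$;*

(ii) *$|G|\le Cr^2$;*

(iii) *$|G'|\le Cr$ almost everywhere along every unit speed segment in $U\cap P$, $P\in\mathcal Q$.*

*Proof.* All points below are close to $0$.

*Step 1: first integrals.* Let $\mathcal I$ be the linear space of families $\xi=(\xi_P)\in(\mathbb R^n)^{\mathcal Q}$ such that
$$\xi_P-\xi_{P'}\perp P\cap P'\quad(P,P'\in\mathcal Q),\qquad\quad \langle\xi_P,d\rangle=0\quad((P,d)\in\mathcal N).\tag{3.4}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal I$. Define linear maps $\iota_P:\mathbb R^n\to\mathcal I$ by $\langle\xi,\iota_Px\rangle=\langle\xi_P,x\rangle$ for $\xi\in\mathcal I$.

By (3.4), $\iota_P=\iota_{P'}$ on $P\cap P'$. These maps therefore glue into a map $\iota$ on the union of the cones. This map is constant on segments whose type is in $\mathcal N$. Put $Z=\bigcap_{P\in\mathcal Q}P$ and $\Lambda=\operatorname{span}Z$. All the $\iota_P$ agree on $\Lambda$, and we write $\iota$ there too.

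Put $\gamma(x)=(\nabla f_P(x))_{P\in\mathcal Q}$, and let $z$ be the projection of $x$ on $Z$. Hoffman's bound gives $\|x-z\|\le Cr(x)$. Near $0$ we have $f_P=f_{P'}$ on the convex cone $P\cap P'$, which contains $z$. So $\gamma(z)$ satisfies the first equations of (3.4) exactly. It satisfies the others up to $Cr(x)$. Consequently
$$\|x-z\|+\operatorname{dist}(\gamma(x),\mathcal I)\le Cr(x).\tag{3.5}$$

*Step 2: a base point depending only on $\iota x$.* Fix $P_0\in\mathcal Q$ and put $F=f_{P_0}$. Let $S=\{v\in\Lambda:\iota v=0\}$. Choose a linear map $\rho:\mathcal I\to\Lambda$ such that $\rho\iota v-v\in S$ for all $v\in\Lambda$. Since $\xi_{P_0}\perp S$ for $\xi\in\mathcal I$, (3.5) yields
$$\|\operatorname{proj}_S\nabla F(x)\|\le Cr(x).\tag{3.6}$$
In particular $\nabla F(0)\perp S$.

Let $S_0=S\cap\ker A_{P_0}$ and write $S=S_0\oplus S_1$. Let $v\in S_0$. Then $f$ is affine on a short segment of direction $v$ through a relative interior point of $Z$. Strict convexity of $g_P$ forces $A_Pv=0$ for all $P\in\mathcal Q$. Also $\langle c_{P_0},v\rangle=\langle\nabla F(0),v\rangle=0$. Thus $F$ and $\gamma$ are invariant under translations by $S_0$.

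On bounded sets, the convex function $F$ is strongly convex along $S_1$. Since $\nabla F(0)\perp S_1$, for small $t\in\mathcal I$ it has a unique minimizer $\omega(t)\in\Lambda$ on $\rho t+S_1$. Moreover,
$$\|y-\omega(t)\|\le C\|\operatorname{proj}_{S_1}\nabla F(y)\|\qquad\text{for small } y\in\rho t+S_1.\tag{3.7}$$
Taking $y=\omega(t')+\rho(t-t')$ shows that $\omega$ is Lipschitz. We set $\xi(t)=\Pi\gamma(\omega(t))$ and
$$\Phi(t)=F(\omega(t))+\langle\xi(t),\,t-\iota\omega(t)\rangle,\qquad G=f-\Phi\circ\iota .$$
Then $G$ is Lipschitz on each cone near $0$, and (i) holds.

*Step 3: estimates.* Let $x\in P$. Write $r=r(x)$, $t=\iota x$, $\omega=\omega(t)$ and $\xi=\xi(t)$. The point $z'=z+\rho\iota_P(x-z)$ lies in $\rho t+S$ and is within $O(r)$ of $x$. Write $z'=y+v$ with $y\in\rho t+S_1$ and $v\in S_0$. By (3.6) and (3.7), $\|y-\omega\|=O(r)$.

Hence $\bar\omega=\omega+v$ is within $O(r)$ of $x$. The maps $F$, $\gamma$ and $\iota$ take the same values at $\bar\omega$ and at $\omega$. Together with (3.5), this gives
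$$\gamma(\omega)=\gamma(x)+O(r),\qquad \xi=\gamma(x)+O(r),\qquad t-\iota\omega=\iota_P(x-\bar\omega)=O(r).\tag{3.8}$$
Since $f_P(z)=F(z)$, two Taylor expansions give
$$f(x)=F(\bar\omega)+\langle\xi_{P_0},z-\bar\omega\rangle+\langle\xi_P,x-z\rangle+O(r^2).$$
As $z-\bar\omega\in\Lambda$, we may replace $\xi_{P_0}$ by $\xi_P$. The right-hand side becomes $\Phi(t)+O(r^2)$, which proves (ii).

Finally, let $x$ move in $P$ with unit velocity $e$. The derivatives of $\omega$ and $\xi$ along the motion exist almost everywhere and are bounded. By (3.8),
$$(\Phi\circ\iota)'=\langle\nabla F(\omega)-\xi_{P_0},\omega'\rangle+\langle\xi_P,e\rangle+\langle\xi',t-\iota\omega\rangle=\langle\nabla f_P(x),e\rangle+O(r).$$
This proves (iii). $\square$

There are finitely many patterns, so one ball $U$ serves for all of them. A marked path in $U$ *follows* $(\mathcal Q,\mathcal N)$ if each segment lies in a cone of $\mathcal Q$ and each descending segment has a type in $\mathcal N$.

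**Lemma 3.2.** *Every marked path in $U$ which follows a pattern satisfies*
$$T\le C\big(J+\min\{\sqrt D,\delta\}\big).\tag{3.9}$$

*Proof.* We use induction on $|\mathcal Q|+|\mathcal N|$. If $\mathcal N=\emptyset$, then $T=J$. So assume $\mathcal N\ne\emptyset$ and $T>0$. Let $x$ and $y$ be the initial and final points of the path. Let $R$ be the sum of $\delta$ and the maximum of $r$ on the path.

*Step 1: a bound on $D$.* Let $x\in P$ and $y\in P'$, and let $z$ be the projection of $x$ on the cone $P\cap P'$. Then $z\in U$, and $\|x-z\|\le C\delta$ by Hoffman's bound. Lemma 3.1(iii) on $[x,z]$ and $[z,y]$ gives $|G(x)-G(y)|\le CR\delta$. Along the path itself, (i) and (iii) give
$$|G(x)-G(y)-D|\le CRJ.\tag{3.10}$$
Therefore
$$D\le CR(J+\delta).\tag{3.11}$$

*Step 2: short paths.* Let $q$ be the number of terms in (3.3), let $\ell\geq 1$ be a Lipschitz constant for each term on $U$, and put $\eta=1/(2q\ell)$. Call the path *short* if $T\le\eta r_0$, where $r_0$ is the value of $r$ at one of its points. Along a short path we have $r_0/2\le r\le2r_0$, and one fixed term of (3.3) stays at least $r_0/(2q)$.

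If this term is $\operatorname{dist}(\cdot,P)$, the path misses $P$. It then follows the pattern obtained by deleting $P$ and its pairs.

If this term belongs to a pair $(P,d)$, the descending segments of that type have total length at most $2qD/r_0$. We mark them free and delete the pair.

In both cases the induction hypothesis gives
$$T\le C\big(J+D/r_0+\min\{\sqrt D,\delta\}\big).$$
The slope on a descending segment is at most $r$ in absolute value. So $D\le2r_0T\le r_0^2$, and $D/r_0\le\sqrt D$. Also $R\le3r_0$, so (3.11) gives $D/r_0\le C(J+\delta)$. Hence (3.9) holds for short paths.

*Step 3: a bound for all paths.* We claim that
$$T\le C\big(J+r(x)+r(y)\big).\tag{3.12}$$
Put $\psi=\operatorname{sign}(G)\sqrt{|G|}$, so that $|\psi|\le Cr$.

Suppose first that $r>0$ on the whole path. Starting from $z_0=x$, cut the path into consecutive arcs from $z_i$ to $z_{i+1}$ of lengths $T_i=\eta r_i$, where $r_i=r(z_i)$. There are finitely many such arcs, followed by a remainder of length at most $2\eta r(y)$. By Step 2,
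$$\eta r_i\le C(J_i+\sqrt{D_i}).$$
Fix a sufficiently small constant $\varepsilon>0$.

- If $J_i\le\varepsilon r_i$, then $D_i\ge cr_i^2$, with $c$ independent of $\varepsilon$. By (3.10), $G(z_i)-G(z_{i+1})\ge cr_i^2/2$. Since $|G|\le Cr_i^2$ at both ends, $\psi(z_i)-\psi(z_{i+1})\ge c'r_i$.
- If $J_i>\varepsilon r_i$, then both $T_i$ and $|\psi(z_i)-\psi(z_{i+1})|$ are at most $CJ_i/\varepsilon$.

So there are constants $C_1,C_2$ such that, in both cases,
$$T_i\le C_1\big(\psi(z_i)-\psi(z_{i+1})\big)+C_2J_i.$$
Summation proves (3.12) when $r>0$.

In general, $r>0$ in the interior of each descending segment, because a strictly decreasing convex function has negative derivative there. Thus the part of the path on which $r=0$ has length at most $J$. The remaining parameters form countably many intervals. Apply the case just proved to compact subintervals exhausting each of them, and add the results. At the ends of these intervals $r$ vanishes, except possibly at the two ends of the path. This proves (3.12).

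*Step 4: long paths.* If the path is not short, then $T>\eta r$ at all its points. Its initial arc of length $\eta r(x)$ and its final arc of length $\eta r(y)$ are short. Step 2 gives $r(x)+r(y)\le C(J+\sqrt D)$. By (3.12),
$$T\le C(J+\sqrt D).$$
Moreover $R\le CT$. Hence (3.11) yields $T\le CJ+C\sqrt{T(J+\delta)}$, and so $T\le C(J+\delta)$. These two bounds give (3.9). $\square$

*Proof of Proposition 3.1.* Since $f$ is Lipschitz on $K$,
$$D\le C(J+\delta).\tag{3.13}$$
Take a point of $K$ as the origin, and consider its largest pattern. Subdivide a marked path near this point so that each segment lies in one piece. In a small enough ball, the slopes of the pairs outside the pattern are bounded away from zero. The descending segments of these types thus have total length at most $CD$. We mark them free and obtain from Lemma 3.2
$$T\le C\big(J+D+\min\{\sqrt D,\delta\}\big).\tag{3.14}$$

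By compactness, there is $\eta_0>0$ such that (3.14) holds, with one constant, for all marked paths in $K$ of length at most $\eta_0$. For these paths, (3.13) finishes the proof.

Cut a longer path into arcs with lengths in $[\eta_0/2,\eta_0]$. By (3.14), each arc satisfies $J_i+D_i\ge c$. Hence $T\le C(J+D)$, and (3.13) applies again. $\square$

*Proof of Theorem 3.1.* Take $\mathcal D$ from Lemma 2.1, applied to the pieces of $f$. Enlarge $K$ to the intersection of $\operatorname{dom}f$ with a compact coordinate box. Consider one step from $x=x^j$ to $y=x^{j+1}$, and put $W=[x,y]_B\cap\operatorname{dom}f\subset K$.

Let $W_0$ be the set of points which can be reached from $x$ by marked paths in $W$ with arbitrarily small free length. It contains $x$. It is closed, because $W$ is closed and convex and a short free segment can always be appended. Let $z$ minimize $f$ on $W_0$.

Suppose that $z\ne y$. By (M), $f(y)<f(z)$. An initial part of the segment $[z,y]$ lies in some piece $P$, and convexity gives $\langle\nabla f_P(z),y-z\rangle<0$. The vector $y-z$ belongs to the tangent cone of $P\cap[x,y]_B$ at $z$. So some generator $d\in\mathcal D$ of this cone satisfies $\langle\nabla f_P(z),d\rangle<0$. A short segment from $z$ in the direction $d$ stays in $W$ and is descending. It ends at a point of $W_0$ with a smaller value, a contradiction. Thus $y\in W_0$.

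Concatenation now gives, for every $\varepsilon>0$, a marked path in $K$ through $x^k,\dots,x^l$ with $J\le\varepsilon$. By Proposition 3.1, the left-hand side of (3.2) is at most $C(\varepsilon+\|x^l-x^k\|)$. Let $\varepsilon\to0$. $\square$

We next consider smooth potentials which need not be admissible. Let $X$ be a polyhedron and let $\mathcal D$ be given by Lemma 2.1 for $X$. Let $\mathcal S$ be the finite family of nonzero subspaces spanned by subsets of $\mathcal D$.

**Theorem 3.2.** *Let $g:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient. Let $f=g$ on $X$ and $f=+\infty$ elsewhere. In each of the following cases, every bounded sequence satisfying* (M) *and $\sum_k\|x^{k+1}-x^k\|^2<\infty$ converges:*

(i) *$g$ is strictly convex on $X$;*

(ii) *$g$ is quadratic and its Hessian form is nondegenerate on every $S\in\mathcal S$;*

(iii) *$g=g_0+\pi$, where $g_0$ is a given $C^2$ function and $\pi$ lies outside a certain null set of polynomials of degree at most $2n+1$.*

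*Proof.* Let $x=x^k$ and $y=x^{k+1}$. By (M), $y$ minimizes $g$ on $X\cap[x,y]_B$. So Lemma 2.1 gives $x-y=\sum_d\alpha_dd$, where $\alpha_d\ge0$ and $\langle\nabla g(y),d\rangle\ge0$ for each $d\in\mathcal D$ in the sum. Moreover,
$$\sum_d\alpha_d\langle\nabla g(y),d\rangle\le g(x)-g(y)+C\|x-y\|^2=:\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty.\tag{3.15}$$

Suppose that the cluster set $\Omega$ is not a point. Choose $\hat x\in\Omega$ for which $\mathcal D_0=\{d\in\mathcal D:\langle\nabla g(\hat x),d\rangle=0\}$ has the fewest elements. Put $S=\operatorname{span}\mathcal D_0$. Take a closed ball $V$ about $\hat x$, not containing $\Omega$, on which $|\langle\nabla g,d\rangle|\ge c$ for all $d\in\mathcal D\setminus\mathcal D_0$. By the choice of $\hat x$, we have $\nabla g\perp S$ on $\Omega\cap V$. By (3.15),
$$\operatorname{dist}(x^{k+1}-x^k,S)\le\varepsilon_k/c\qquad\text{whenever } x^{k+1}\in V.$$

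Consider stretches of the sequence which start at indices tending to infinity, at points tending to $\hat x$, and stop just before leaving $V$. The steps tend to zero. Hence a subsequence of these stretches converges in the Hausdorff metric to a connected set
$$\Omega_0\subset\Omega\cap V\cap(\hat x+S)$$
which joins $\hat x$ to the boundary of $V$. Thus $S\ne\{0\}$, and $\Omega_0\subset X$ is an infinite set on which $g$ is constant and $\nabla g\perp S$. This is impossible in cases (i) and (ii).

For (iii), fix $S\in\mathcal S$ of dimension $m$, and put $N=n-m+2\le n+1$. The $N$-tuples of distinct points in a common translate of $S$ form a manifold of dimension $n-m+Nm$. Requiring $\nabla g\perp S$ and equal values of $g$ at these points imposes $Nm+N-1$ equations, one more than this dimension.

Polynomials of degree at most $2N-1$ realize arbitrary values and gradients at $N$ distinct points. So these equations define a $C^1$ submanifold in the variables (tuple, $\pi$). Its dimension is one less than that of the space of polynomials, and its projection to that space is null. Take the union over $S\in\mathcal S$. $\square$

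**Remark 3.2.** Bounded sequences generated by (3.1) have square summable steps if $p_k(x,x)=0$ and $\lambda_kp_k^2(x,y)\ge a\|x-y\|^2$ for a fixed $a>0$. For any quadratic $g$, the function $g+\varepsilon\|\cdot\|^2$ satisfies (ii) for all but finitely many $\varepsilon$.

## 4. THE EMERGENCE AND FAILURE OF HABITS IN POTENTIAL GAMES

**4.1. Worthwhile unilateral moves.** Player $i$ controls a block $I^i$ of the activities. The feasible profiles form the polyhedron $\operatorname{dom}f$, which need not be a product. The function $f$ is an exact potential [10]: a unilateral move changes the dissatisfaction of the mover and the value of $f$ by the same amount.

Player $i$ has a $B$-monotone inconvenience to move $p^i$ and a weight $\lambda^i>0$. In each period, one player $i$ performs (3.1) with the data $I^i$, $p^i$ and $\lambda^i$.

**Corollary 4.1.** *Let $f$ be admissible and let each $p^i$ be continuous. Suppose that $\{x^k\}$ is bounded and that every player is called infinitely often. Then $\{x^k\}$ converges to a profile $x^*$, and its length is at most $C\|x^*-x^0\|$, with $C$ as in Theorem 3.1. The limit is a trap: for every player $i$ and every feasible unilateral deviation $z$ of this player,*
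$$f(x^*)+\lambda^ip^i(x^*,x^*)^2\le f(z)+\lambda^ip^i(x^*,z)^2.\tag{4.1}$$
*If $p^i(x^*,z)^2=o(\|z-x^*\|)$ as $z\to x^*$ for every $i$, then $x^*$ is a generalized Nash equilibrium.*

*Proof.* Convergence and the length bound follow from Theorem 3.1. By Hoffman's bound, there are points $z^k\in\operatorname{dom}f$ which agree with $x^k$ outside $I^i$ and tend to $z$. Compare $x^{k+1}$ with $z^k$ in (3.1), in the periods when player $i$ is called. Passing to the limit gives (4.1).

Under the last assumption, apply (4.1) to $x^*+t(z-x^*)$ and let $t\downarrow0$. This gives $f'(x^*;z-x^*)\ge0$, so $f(z)\ge f(x^*)$ by convexity. $\square$

**Remark 4.1.** The same argument applies to exact block minimization with the nearest minimizer. If $f$ is the sum of a smooth convex function and a block separable convex function, the limit is then a global minimizer. For bounded sequences and admissible objectives, this removes the restrictions on the order in [8]. Unlike [8], we assume boundedness and obtain no rate.

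**4.2. Two players who never form a habit.** Player 1 controls $u=(u_1,u_2)$. Player 2 controls $v=(v_1,v_2)$ and $s$. The shared constraints define the polytope
$$X=\{(u,v,s):\ v_2/2\le u_1\le v_1\le u_2\le v_2\le1,\ |s|\le2\},$$
which has nonempty interior in $\mathbb R^5$. Fix a step size $h>0$. Starting with Player 1, the players alternately minimize
$$f(y)+\frac1{2h}\|y-x\|^2$$
over their own variables, subject to $y\in X$, where $x$ is the current profile. In this subsection $k$ counts complete rounds.

Write $w=4v_1-3v_2$, and define
$$f_1=(s-1)(u_1-v_1)-(s+1)(u_2-v_2)-sw+A(v_1+v_2),$$
$$f_2=(u_1-v_1-u_2+v_2)(sv_2-w)+(sv_2-2w)^2+M\big(\|u-v\|^2+\|v\|^2\big)+A(v_1+v_2).$$

**Theorem 4.1.** *Fix $h>0$. Choose $M$ sufficiently large, and then $A$ sufficiently large. For both potentials, all the subproblems have unique solutions. Moreover:*

(i) *for the quadratic potential $f_1$, the sequence diverges from almost every starting point in $X$;*

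(ii) *the quartic potential $f_2$ is convex on $X$, and the sequence diverges from every starting point in a nonempty open subset of $X$.*

*For these starting points, $s^k>1$ and $s^k<-1$ both occur infinitely often.*

*Proof.* On $X$ we have $0\le u_j,v_j\le v_2$. Also $\partial_s^2f_2=2v_2^2$, and the mixed derivatives of $f_2$ in $s$ and $(u,v)$ are $O(v_2)$. So the Hessian form of $f_2$ at $(e,t)\in\mathbb R^4\times\mathbb R$ is at least
$$(cM-C)\|e\|^2-Cv_2\|e\||t|+2v_2^2t^2,$$
with $c$ and $C$ independent of $M$ and $A$. This is nonnegative for large $M$, so $f_2$ is convex on $X$.

Now choose $A$ so that, for both potentials, the partial derivatives in $v_1$ and $v_2$ are at least $2/h$ on $X$. The regularized objective of Player 2 is then strictly increasing in $v_1$ and $v_2$. For fixed $u$, his feasible values of $v$ form a box with lower corner $u$. He therefore always chooses $v=u$. The remaining problem in $s$ is strongly convex, and so is the problem of Player 1. This proves uniqueness.

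For $k\ge1$, write $u^k=v^k=(a_k,b_k)$, so that $b_k/2\le a_k\le b_k$. Player 1 chooses
$$a_{k+1}\in[b_k/2,a_k],\qquad b_{k+1}\in[a_k,b_k].$$
Hence $b_k$ is nonincreasing, and it stays positive if $v_2^0>0$. We write $[t]_\alpha^\beta$ for the projection of $t$ on $[\alpha,\beta]$.

(i) With $w_k=4a_k-3b_k$, the iteration is
$$a_{k+1}=[a_k-h(s^k-1)]_{b_k/2}^{a_k},\qquad b_{k+1}=[b_k+h(s^k+1)]_{a_k}^{b_k},\qquad s^{k+1}=[s^k+hw_{k+1}]_{-2}^{2}.$$
Assume $v_2^0>0$. We first show that $s^k$ cannot remain above $1$ forever. If it did, $b_k$ would be constant and $w_k$ nonincreasing from some index on. A negative value of $w_k$ would then make $s^k$ decrease at least linearly, which is impossible. So $w_k\ge0$, and $s^k$ is nondecreasing. But then $a_k$ reaches $b_k/2$ in finitely many rounds, and $w_k=-b_k<0$. This is a contradiction.

In the same way, $s^k$ cannot remain below $-1$ forever. In that region $a_k$ is constant, $w_k$ is nondecreasing, and $w_k=a_k>0$ once $b_k$ reaches $a_k$.

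When $s^k$ leaves the region $s>1$, the new value of $w$ is negative. While $|s^k|\le1$, the pair $(a_k,b_k)$ does not change. So $s^k$ continues to decrease until it is below $-1$. Likewise, after leaving the region $s<-1$, it increases until it is above $1$. Thus $s^k$ oscillates forever whenever $v_2^0>0$ and $w_1\ne0$.

Finally, the first round gives
$$a_1\in\{v_2^0/2,\ v_1^0,\ u_1^0-h(s^0-1)\},\qquad b_1\in\{v_1^0,\ v_2^0,\ u_2^0+h(s^0+1)\}.$$
In each of the nine cases, $w_1=0$ is a nontrivial affine equation for the starting point. This proves (i).

(ii) Put $\sigma_k=4a_k/b_k-3\in[-1,1]$, $e_k=s^k-\sigma_k$ and $\mu=1/(2M+1/h)$. The iteration is
$$a_{k+1}=[a_k-\mu b_ke_k]_{b_k/2}^{a_k},\qquad b_{k+1}=[b_k+\mu b_ke_k]_{a_k}^{b_k},\qquad s^{k+1}=s^k+\tau_k(2\sigma_{k+1}-s^k),$$
where $\tau_k=2hb_{k+1}^2/(1+2hb_{k+1}^2)$. Since $a_k/b_k\ge1/2$, we obtain
$$e_k\ge0\ \Rightarrow\ \sigma_{k+1}\le\max\{-1,\sigma_k-2\mu e_k\},\qquad e_k\le0\ \Rightarrow\ \sigma_{k+1}\ge\min\{1,\sigma_k-2\mu e_k\}.\tag{4.2}$$

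Let $N=\lceil7/\mu\rceil$. Choose $\bar b\in(0,1)$ so that $\theta=8h\bar b^2$ satisfies $(N+1)\theta\le1/8$. Suppose that $0<b_1<\bar b$. Then $|s^{k+1}-s^k|\le\theta$ for all $k\ge1$. We claim:

$(\ast)$ If $\sigma_k\le3/4$ and $s^k\ge1-\theta$, then within $N$ rounds $\sigma=-1$ and $s\ge7/8$.

Indeed, during these rounds $s\ge7/8$. By induction and (4.2), $\sigma\le3/4$ and $e\ge1/8$. So $\sigma$ decreases by at least $\mu/4$ per round until it reaches $-1$. The statement with $(\sigma,s)$ replaced by $(-\sigma,-s)$ holds for the same reason.

Suppose now that $\sigma_k=1$ and $s^k\le1$. The pair $(a,b)$ stays fixed while $s$ moves geometrically towards $2$. So there is $l>k$ with $\sigma_l=1$ and $s^l>1$.

From then on, as long as $\sigma_j\ge3/4$, we have $s^j\ge\min\{s^l,3/2\}>1$. By (4.2), $\sigma_j$ decreases by at least a fixed amount per round. At the first index with $\sigma_j<3/4$, we have $s^j\ge1-\theta$. Then $(\ast)$ leads to a state with $\sigma=-1$ and $s\ge-1$.

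The symmetric argument takes $s$ below $-1$ and returns to a state with $\sigma=1$ and $s\le1$. So the oscillation never ends.

It remains to find an open set of starting points. From $u=v=(\bar b/2,\bar b/2)$ and $s=-3/2$, the first round gives
$$0<b_1<\bar b,\qquad \sigma_1>-3/4,\qquad s^1<-1.$$
The first round depends continuously on the starting point. These inequalities therefore hold on a relative neighborhood in $X$, which has nonempty interior. The symmetric form of $(\ast)$ then starts the oscillation. $\square$

**4.3. Why the habit fails to form.** Both potentials, extended by $+\infty$ outside $X$, are lower semicontinuous and semialgebraic. They are therefore KL functions. Every move is an exact proximal best response, and the sufficient descent and continuity conditions of [2, 15] hold. Only the relative error condition in all the variables is missing.

The shared constraints act as a ratchet. They block $(u,v)$ while $s$ drifts from one threshold to the other. At a threshold, a small irreversible adjustment of $(u,v)$ reverses the incentive on $s$. Successive profiles become arbitrarily close, yet the activity $s$ swings forever.

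Theorem 3.1 excludes this behavior for bounded play under every convex quadratic potential, in any order and with any $B$-monotone costs. Theorem 4.1 shows that neither "convex" nor "quadratic" can be dropped from that statement, even among polynomials.
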